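\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\eps}{\varepsilon}

\title{On the Number of Payoffs Needed to Detect\\ Ordinal Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the payoff table a randomized test must read to recognize an ordinal potential game. Consider $n\ge2$ players with $k\ge2$ strategies each, and let $N=k^n$. For every fixed $0<\delta<1$ and all large $N$, it is proved that $N^{1-\delta}$ payoff queries cannot separate ordinal potential games from games in which a fraction $(\log N)^{-30/\delta}$ of all payoffs must be changed to remove the improvement cycles. For exact and weighted potential games, polylogarithmically many queries suffice at the same distance. A sharp exponent is also obtained. For fixed $n$ and $k\ge1/\eps$, it takes $\eps^{-n+o(1)}$ queries, as $\eps\to0$, to separate ordinal potential games from games on which every candidate potential violates more than a fraction $\eps$ of the unilateral comparisons. Reading one random sub-game attains this exponent.
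\end{abstract}

\section{Introduction}
Potential games were introduced by Rosenthal (1973) and developed by Monderer and Shapley (1996). In a finite potential game, every maximal sequence of selfish improvements ends at a pure Nash equilibrium. For this conclusion the potential need not reproduce the size of a player's gain, only its sign. Games that admit such a function are called ordinal potential games.

Much work has gone into recognizing exact potential games. The four-cycle condition of Monderer and Shapley (1996) was made more economical by Sandholm (2010), Hino (2011) and Hwang and Rey-Bellet (2016). Cheng (2014) recast the problem as a linear system, the potential equation. From it, Liu and Zhu (2015) derived a smallest system of verification equations, and showed that the property is decided by the bi-matrix sub-games. Ordinal potential games were characterized by Voorneveld and Norde (1997) through the absence of weak improvement cycles. That condition concerns the whole graph of unilateral deviations, and so do the algorithms based on it (for example, Lakheshar \& Rezagholi, 2026).

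This raises the question of whether ordinal potential games have any economical verification procedure. An exact answer cannot be cheap, since a cycle may hide in a single $2\times2$ block. We therefore allow randomization, and require only that games far from the class be rejected. This is the viewpoint of property testing, which has been applied to hedonic games (Fichtenberger \& Rey, 2018) and to mechanisms (Milionis \& Pires, 2026). In this setting, sampling the bi-matrix equations tests exact and weighted potential games with $O(n^2/\eps)$ queries (Proposition \ref{weighted}).

We prove that ordinal potential games behave in the opposite way. Let $N=k^n$ be the number of profiles. For fixed $\delta>0$ and large $N$, we construct games with $N/\mathrm{polylog}\,N$ disjoint improvement cycles, all of polylogarithmic length, that $N^{1-\delta}$ queries cannot distinguish from ordinal potential games (Theorem \ref{main}). The degree of the polylogarithm depends on $\delta$. The result covers adaptive tests with two-sided error and all $n,k\ge2$, from bi-matrix games to games with two strategies per player. We then measure distance by the fraction $\eps$ of violated comparisons. For fixed $n$ and $k\ge1/\eps$, the complexity is then $\eps^{-n+o(1)}$, and it is attained by reading a random sub-game that keeps all players but few strategies (Theorems \ref{sample} and \ref{sharp}).

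The main tool is a nearly linear lower bound for testing whether a directed graph of bounded degree is acyclic, at inverse polylogarithmic distance. At constant distance, Bender and Ron (2002) obtained the exponent $1/3$. Chen, Randolph, Servedio and Sun (2020) obtained $5/9$ for finding a cycle with out-neighbor queries. We are not aware of an earlier bound whose exponent approaches $1$. Layered acyclic graphs as camouflage come from these two papers. Hiding structure recursively, with each level leaking only through rare collisions, is an idea used by Behnezhad, Roghani and Rubinstein (2024) for matchings. To turn a graph into a game without a polynomial loss, we route its arcs through random intermediate points, as in Valiant and Brebner (1981).

In what follows, $\log$ has base $2$. For a vector $y$, we write $y_{\le t}$ for its first $t$ entries and $y_{>t}$ for the rest. The distance between two vectors is the number of entries in which they differ.

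\section{Preliminaries}
\begin{defn}
A \emph{finite game} has players $1,\dots,n$, each with the strategy set $Z=\{0,\dots,k-1\}$, and payoff functions $c_i:Z^n\to\mathbb R$. We assume $n,k\ge2$ and put $N=k^n$. Two profiles are \emph{adjacent} if their distance is one. If $x$ and $x'$ differ only in entry $i$ and $c_i(x')>c_i(x)$, then $x\to x'$ is an \emph{improvement step}. An \emph{improvement cycle} is a directed cycle of such steps.
\end{defn}

\begin{defn}[Monderer \& Shapley, 1996]
A game is a \emph{weighted potential game} if there are $\lambda_1,\dots,\lambda_n>0$ and $p:Z^n\to\mathbb R$ such that
\[
\lambda_i\,\bigl(c_i(x')-c_i(x)\bigr)=p(x')-p(x)
\]
whenever $x$ and $x'$ differ only in entry $i$. It is an \emph{exact potential game} if all $\lambda_i$ can be taken to be $1$. It is an \emph{ordinal potential game} if, for some $p$, the two differences always have the same sign.
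\end{defn}

None of these games has an improvement cycle. We use two measures of distance.

\begin{defn}
A game is \emph{$\eps$-far} from a class if it differs from every game of the class in more than $\eps nN$ of its $nN$ payoffs. A function $p$ \emph{violates} an improvement step $x\to x'$ if $p(x')\le p(x)$. The \emph{defect} of a game is the least number of steps violated by any $p$, divided by the number $n(k-1)N/2$ of adjacent pairs.
\end{defn}

\begin{defn}
A \emph{query} names a profile $x$ and returns $(c_1(x),\dots,c_n(x))$. A randomized adaptive algorithm \emph{separates} one class of games from another if it accepts each game of the first, and rejects each game of the second, with probability at least $2/3$. Its \emph{advantage} between two distributions is the absolute difference of its acceptance probabilities.
\end{defn}

We need the standard adaptive form of the Chernoff bound.

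\begin{lem}\label{chernoff}
Let $S$ be the number of successes in a sequence of trials. Suppose that the success probabilities, each conditioned on the past, always sum to at most $\kappa$. Then $\Pr[S\ge x]\le(e\kappa/x)^x$ for $x\ge\kappa$.
\end{lem}

\section{Tests on sub-games}
We first record, for comparison, what the bi-matrix equations give. The path argument below is the usual one for filling cycles in a cube (see Gromov, 2010; Kozlov \& Meshulam, 2018).

\begin{prop}\label{weighted}
Weighted potential games can be separated from games that are $\eps$-far from them with $O(n^2/\eps)$ queries. The same holds for exact potential games.
\end{prop}
\begin{proof}
Choose uniformly two players $i<j$, a profile $x$, and strategies $z_i,z_j$. Let $\Delta$ be the mixed second difference on the resulting $2\times2$ block. Four queries give the equation
\begin{equation}\label{square}
\lambda_i\Delta c_i=\lambda_j\Delta c_j ,
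\end{equation}
which the weights of a weighted potential game must satisfy.

Fix a positive vector $\lambda$, and let $\rho$ be the probability that it fails \eqref{square}. For a profile $z$, put $x^j=(x_{\le j},z_{>j})$ and
\[
p(x)=\sum_{j=1}^n\lambda_j\bigl(c_j(x^j)-c_j(x^{j-1})\bigr),\qquad
c_i'(x)=c_i(\bar x)+\frac{p(x)-p(\bar x)}{\lambda_i},
\]
where $\bar x$ is $x$ with $x_i$ replaced by $z_i$. Then $c'$ is a weighted potential game. Telescoping gives
\[
\lambda_i\bigl(c_i(x)-c'_i(x)\bigr)=\sum_{j>i}\bigl(\lambda_i\Delta_jc_i-\lambda_j\Delta_jc_j\bigr),
\]
where $\Delta_jf=f(x^j)-f(x^{j-1})-f(\bar x^j)+f(\bar x^{j-1})$. For uniform $x$ and $z$, each of these blocks is uniform for its pair of players. So for some $z$ the two games differ in a fraction at most $(n-1)\rho/2$ of the payoffs. If the game is $\eps$-far, it follows that $\rho\ge2\eps/n$ for every positive $\lambda$.

Sample $\lceil3n^2/(2\eps)\rceil$ equations, and accept if they have a positive solution. For an $\eps$-far game, as long as a positive solution remains, the next equation lowers the dimension of the solution space with probability at least $2\eps/n$. The expected number of equations until none remains is thus at most $n^2/(2\eps)$, and Markov's inequality applies. For exact potential games, consider only $\lambda=(1,\dots,1)$.
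\end{proof}

For ordinal potentials, we keep all the players and sample their strategies. The removal procedure in the next proof follows Bender and Ron's (2002) treatment of dense graphs.

\begin{thm}\label{sample}
Let a game have defect greater than $\eps$, where $0<\eps<1$. For each player, draw $s=\lceil100\,\eps^{-1}\ln(2/\eps)\rceil$ strategies independently and uniformly. With probability at least $0.99$, the resulting sub-game has an improvement cycle.
\end{thm}
\begin{proof}
Put $D=n(k-1)$. Starting from $Z^n$, repeatedly remove a profile that has fewer than $\eps D/4$ improvement steps into the current set. Let $U$ be the final set. Let $p$ decrease strictly in the order of removal, and be smaller still on $U$. This function violates at most $\eps DN/4+D|U|/2$ steps. Hence $|U|>\eps N/2$.

The samples form a grid of $s^n$ profiles. Its $s$ diagonal profiles are independent, so it misses $U$ with probability at most $(1-\eps/2)^s$. Now condition on one grid profile $x\in U$. Let $d_i$ count the improvement steps of player $i$ from $x$ into $U$, so that $\sum_i d_i\ge\eps D/4$. The probability that none of them stays in the grid is at most
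\[
\prod_i(1-d_i/k)^{s-1}\le e^{-(s-1)\eps n/8}.
\]
Since $(1-\eps/2)^s+(se^{-(s-1)\eps/8})^n<0.01$, with probability at least $0.99$ the grid meets $U$ in a nonempty set in which every profile has an improvement step to another. Such a set contains a cycle.
\end{proof}

\section{Hidden cycles in directed graphs}
Let $K$ be a large multiple of $4$, and put
\[
h=\lceil\log^3K\rceil,\qquad L=2h+2 .
\]
A quantity is \emph{negligible} if it is $O(K^{-c})$ for every constant $c$. Implied constants may depend on the fixed numbers $r$ and $C$ below.

\begin{defn}
A \emph{network} is a finite directed multigraph without loops in which every vertex has two numbered in-ports and two numbered out-ports, each carrying exactly one arc. Every arc is marked \emph{live} or \emph{dead}. A \emph{live cycle} is a directed cycle of live arcs.

An \emph{$(s,q)$-explorer} is a randomized algorithm that is first shown $s$ independent uniform arcs, called \emph{samples}. It then makes at most $q$ \emph{probes}. A probe selects a port of a vertex already shown, and the arc at that port is shown. An arc is shown by giving its endpoints, its port numbers and its mark. Vertices are identified only by their order of first appearance.
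\end{defn}

Let $H_1,\dots,H_K$ be networks with $m$ arcs each. Their \emph{stack} is the following random network. Its vertices are the triples $(a,e,t)$, where $1\le a\le K$ is the \emph{layer}, $e$ is an arc of $H_a$, and $0\le t<L$ is the \emph{position}. The $L$ vertices with given $a$ and $e$ form the \emph{chain} of $e$. There are three kinds of arcs.
\begin{itemize}
\item \emph{Rails} $(a,e,t)\to(a,e,t+1)$, for $t<L-1$. A rail is dead exactly when $t=h$ and $e$ is dead.
\item \emph{Decoys} $(a,e,t)\to(a+1,\varphi_{a,t}(e),t+1)$, for $t<L-1$. The $\varphi_{a,t}$ are independent uniform bijections between the arc sets, and layer $K+1$ means layer $1$. A decoy is dead exactly when $a=K$.
\item Live arcs $(a,e,L-1)\to(a,e',0)$, whenever the head of $e$ is the tail of $e'$. The four vertices and four arcs that arise in this way from one vertex of $H_a$ form a \emph{junction}.
\end{itemize}
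All ports are numbered independently and uniformly.

Decoys create no live cycles, but locally they look like rails. The next lemma says that $K$ probes in the stack are worth at most one probe in a middle layer.

\begin{lem}\label{stack}
Fix an integer $r\ge1$ and a constant $C$. There is a constant $C'$ with the following property. Suppose that $K^{r+1}\le m\le K^{r+2}$, that each of $H_1,\dots,H_K$ has at most $m/K$ dead arcs, and that $K/4<a\le3K/4$. Then any $(CK^{r+1},K^r)$-explorer of the stack can be simulated by a $(C'K^r,K^{r-1})$-explorer of $H_a$ that knows the other networks. The simulation is exact, except that it aborts with negligible probability.
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{graph}
Fix an integer $r\ge0$. For large $K$, there are distributions $\mathcal A_r$ and $\mathcal B_r$ on networks with $M_r=2^rK^{r+2}L^{r+1}$ vertices such that:
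\begin{itemize}
\item[\rm(i)] at most a fraction $1/K$ of the arcs is dead;
\item[\rm(ii)] no network of $\mathcal A_r$ has a live cycle;
\item[\rm(iii)] every network of $\mathcal B_r$ has at least $K^{r+2}/2^{r+1}$ vertex-disjoint live cycles of length $L^{r+1}$;
\item[\rm(iv)] for every constant $C$, all $(CK^{r+1},K^r)$-explorers have negligible advantage between $\mathcal A_r$ and $\mathcal B_r$.
\end{itemize}
\end{thm}
\begin{proof}
For $r=0$, take $K$ independent disjoint blocks. A block has vertices $(t,u)$, with $t$ modulo $L$ and $1\le u\le K$. Two parallel arcs, joining ports of equal number, lead from $(t,u)$ to $(t+1,\pi_t(u))$. Only the two arcs leaving $(0,1)$ are dead. The permutations $\pi_0,\dots,\pi_{L-1}$ are uniform subject to a condition on $\pi_{L-1}\cdots\pi_0$. In $\mathcal A_0$ this product is a fixed cycle of length $K$, and in $\mathcal B_0$ it is the identity. Properties (i)--(iii) follow.

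The probability that some block receives $L-1$ or more samples is at most $KC^{L-1}/(L-1)!$, which is negligible. Otherwise the samples and the single probe involve at most $L-1$ permutations of each block. Any $L-1$ of these are independent and uniform under both distributions. This proves (iv).

For $r\ge1$, let $\mathcal A_r$ be the stack of $K$ independent networks from $\mathcal A_{r-1}$. Define $\mathcal B_r$ in the same way, but draw the layers $K/4<a\le3K/4$ from $\mathcal B_{r-1}$. The number of vertices is $2KLM_{r-1}$, and (i) is inherited. Live decoys increase the layer. A live cycle therefore stays in one layer, where it follows a closed walk of live arcs of that layer's network. This gives (ii). Each live cycle in one of the $K/2$ middle layers yields a live cycle $L$ times as long, which gives (iii).

For (iv), change the middle layers from $\mathcal A_{r-1}$ to $\mathcal B_{r-1}$ one at a time. By Lemma \ref{stack} and induction, each of the $K/2$ changes has a negligible effect.
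\end{proof}

Now give the vertices the names $1,\dots,M_r$ in uniformly random order. A \emph{lookup} selects any port of any named vertex, and returns the other end and the mark of its arc.

\begin{cor}\label{lookup}
Every algorithm that makes at most $K^r$ lookups has negligible advantage between $\mathcal A_r$ and $\mathcal B_r$.
\end{cor}
\begin{proof}
A $(K^{r+1},K^r)$-explorer can assign the names as they are needed. When a new name is requested, it reads unused samples until it meets an unnamed tail, which receives that name. It then probes the requested port. If the other end is unnamed, it receives a uniform unused name. Fewer than half of the vertices are ever named, so the samples run out with negligible probability.
\end{proof}

\begin{rem}
Keep only the live arcs and merge parallel ones. We obtain graphs on $M$ vertices with in-degree and out-degree at most $2$. Thus $M^{r/(r+2)}/\mathrm{polylog}\,M$ neighbor queries are needed to separate acyclic graphs of this kind from those with $\Omega(M/\log^{3r+3}M)$ disjoint cycles, even if arcs can be followed in both directions. The exponent approaches $1$, whereas Bender and Ron (2002) and Chen et al.\ (2020) have $1/3$ and $5/9$. Their bounds, however, hold at constant distance.
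\end{rem}

\section{The general lower bound}
\begin{thm}\label{main}
For every $0<\delta<1$ there is $N_0$ with the following property. Let $n,k\ge2$ and $N=k^n\ge N_0$, and put $\eta=(\log N)^{-30/\delta}$. Then there are distributions $\mathcal D_0$ and $\mathcal D_1$ on games such that:
\begin{itemize}
\item[\rm(i)] every game of $\mathcal D_0$ is an ordinal potential game;
\item[\rm(ii)] with probability at least $0.99$, a game of $\mathcal D_1$ has more than $\eta nN$ pairwise disjoint improvement cycles, each of length at most $1/\eta$;
\item[\rm(iii)] every algorithm that makes at most $N^{1-\delta}$ queries has advantage at most $1/N$ between $\mathcal D_0$ and $\mathcal D_1$.
\end{itemize}
\end{thm}
\begin{proof}
Put $r=\lceil2/\delta\rceil$. Let $K$ be the largest multiple of $4$ for which $M=M_r$ satisfies
\begin{equation}\label{size}
M\le (N/k)(\log N)^{-3r-7}.
\end{equation}
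Note that $N/k\ge\sqrt N$ and $n\le\log N$. So for large $N$, the number $M$ is at least half of the right side of \eqref{size}, and $N\le K^{O(1)}$. Moreover,
\begin{equation}\label{budget}
kK^r\ge N^{r/(r+2)}(\log N)^{-O(1)},\qquad \frac r{r+2}>1-\delta .
\end{equation}

\emph{Step 1: the games.} Let $Z^-=\{0,\dots,\lfloor k/2\rfloor-1\}$ and $Z^+=Z\setminus Z^-$. Both have at least $k/3$ elements. Write profiles as $(x_1,y)$ with $y\in Z^{n-1}$.

A \emph{drawing} of a network is made from independent uniform choices. Each vertex $v$ gets an \emph{address} $g(v)\in Z^{n-1}$. Each arc gets a \emph{seed} $(\alpha,\beta,w)\in Z^+\times Z^-\times Z^{n-1}$. The \emph{wire} of a live arc $v\to v'$ is the following sequence of $2n$ \emph{sites}:
\begin{align}
&(\alpha,\;w_{\le t},\;g(v)_{>t}), && t=0,\dots,n-1, \label{out}\\
&(\beta,\;g(v')_{\le t},\;w_{>t}), && t=0,\dots,n-1. \label{in}
\end{align}
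Consecutive sites lie at equal or adjacent profiles. The sites \eqref{out} have \emph{owner} $(v,+1)$, and the sites \eqref{in} have owner $(v',-1)$. The \emph{depth} of a site $(x_1,y)$ is the distance from $y$ to the address of its owner.

Two sites with different owners \emph{clash} if their profiles are equal or adjacent, with two exceptions:
\begin{itemize}
\item[(a)] their owners are $(v,-1)$ and $(v,+1)$ for the same $v$, and both have depth $0$;
\item[(b)] they lie on the same wire, both have $y=w$, and both have positive depth.
\end{itemize}
Erase, simultaneously, all wires that have a clashing site. A profile is \emph{occupied} if it carries a site of a remaining wire. It then has a unique owner $(v,\sigma)$ and depth $d$.

Make independent drawings, numbered $1,\dots,k$, of $k$ independent networks. Take these from $\mathcal A_r$ for $\mathcal D_0$, and from $\mathcal B_r$ for $\mathcal D_1$. If no drawing occupies $x$, put $c_i(x)=x_i$ for all $i$. Otherwise let $\tau$ be the last drawing that occupies $x$. With the owner and depth of $x$ in that drawing, put
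\begin{equation}\label{pay}
c_1(x)=2nk\tau+\begin{cases}x_1,&d=0,\\-x_1,&d>0,\end{cases}
\qquad c_i(x)=2nk\tau+k\sigma d+x_i\quad(i\ge2).
\end{equation}

\emph{Step 2: proof of} (i). In each drawing, rank the owners so that $(v,-1)$ precedes $(v,+1)$, and $(v,+1)$ precedes $(v',-1)$ for every live arc $v\to v'$. This is possible because there is no live cycle. Give an occupied profile the key
\[
\Bigl(\tau,\ \text{rank of its owner},\ \sigma d,\ \sum_{j\ge2}x_j,\ c_1(x)\Bigr).
\]
For an unoccupied profile, replace the first three entries by $0$. Let $p$ be a strictly increasing function of the key in lexicographic order.

Consider two profiles that differ only in entry $i$. If their values of $\tau$ differ, the term $2nk\tau$ decides the comparison of payoffs. If both are unoccupied, the payoffs and the keys are both ordered by $x_i$. If they have the same $\tau$ and the same owner, both are ordered by $(\sigma d,x_i)$ when $i\ge2$, and by $c_1$ when $i=1$. In the remaining case (a) or (b) holds, so $i=1$. In (a), player $1$ prefers the owner $(v,+1)$. In (b), player $1$ prefers the owner $(v',-1)$. Both agree with the ranking. Hence $p$ is an ordinal potential.

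\emph{Step 3: proof of} (ii). Fix the networks. A given site lies at a given profile with probability at most $3/N$. We claim that two given sites of one drawing clash with probability at most $3nk/N$.

If they belong to different arcs and their owners are different vertices, they are independent, and the claim follows. Otherwise, for a clash to be possible, one must be of the form \eqref{out}, with index $t$, and the other of the form \eqref{in}, with index $t'$. Their parts $y$ must then be equal.
\begin{itemize}
\item Suppose that their owners are $(v,+1)$ and $(v,-1)$. If $t\le t'$, equality forces $y=g(v)$, which is exception (a). If $t>t'$, equality has probability $k/N$.
\item Suppose that they lie on the wire of one arc $v\to v'$. If $t\ge t'$, equality forces $y=w$. This is exception (b) unless $w\in\{g(v),g(v')\}$, which has probability at most $2k/N$. If $t<t'$, equality has probability $k/N$.
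\end{itemize}
This proves the claim. A drawing has at most $4nM$ sites. So a given wire is erased, or shares a profile with another drawing, with probability at most $48n^3kM/N$.

Call one of the cycles of Theorem \ref{graph}(iii) \emph{intact} if this happens to none of its $L^{r+1}$ wires. By \eqref{size}, a cycle fails to be intact with probability $O(1/\log N)$. By Markov's inequality, with probability at least $0.99$, at least half of these cycles in the $k$ networks are intact. Their number is then
\[
\Omega(kM/L^{r+1})=\Omega\bigl(N(\log N)^{-6r-10}\bigr),
\]
which exceeds $\eta nN$ because $6r+12\le30/\delta$.

Follow the wires of an intact cycle. Each actual move within \eqref{out} or \eqref{in} raises $\sigma d$ by one, so it is an improvement step by \eqref{pay}. The move from \eqref{out} to \eqref{in} is of type (b), and the move to the next wire is of type (a). Both improve $c_1$. We obtain an improvement cycle of length at most $2nL^{r+1}\le1/\eta$. Different intact cycles use different drawings or different owners, so the resulting improvement cycles are disjoint.

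\emph{Step 4: proof of} (iii). Change the $k$ networks from $\mathcal A_r$ to $\mathcal B_r$ one at a time. Since $N\le K^{O(1)}$, it suffices to show that each change has a negligible effect. By Corollary \ref{lookup}, it is enough to simulate $Q\le N^{1-\delta}$ queries with at most $K^r$ lookups in the changed network, failing with negligible probability. The simulator generates the other drawings itself. For each query $x$, it must decide whether the remaining drawing occupies $x$, and if so find the owner.

The simulator draws all addresses at the start. Except with negligible probability, no address is shared by more than $\log^2N$ vertices. The seeds are drawn only as needed.

A \emph{check} selects a port and a set $A$ of seeds, and asks whether the seed of the arc at that port lies in $A$. Its \emph{weight} is the probability of $A$ under the uniform distribution. If the answer is positive, the arc and its seed are \emph{disclosed}. Checks are applied only to undisclosed arcs. To \emph{inspect} a profile $(x_1,y)$, make the following checks for each $t$:
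\begin{itemize}
\item the out-ports of all $v$ with $g(v)_{>t}=y_{>t}$, against $A=\{\alpha=x_1,\ w_{\le t}=y_{\le t}\}$;
\item the in-ports of all $v$ with $g(v)_{\le t}=y_{\le t}$, against $A=\{\be\allowbreak ta=x_1,\ w_{>t}=y_{>t}\}$.
\end{itemize}
This discloses every wire through the profile. In the first case there are at most $2k^t\log^2N$ checks, each of weight at most $3k^{-t-1}$. The second case is symmetric. So an inspection has total weight at most $\gamma/k$, where $\gamma=12n\log^2N$.

To handle a query $x$, inspect $x$, and call these checks \emph{direct}. For each live arc that they disclose, also inspect all profiles within distance one of its sites. In these follow-up inspections, make only the checks whose positive answer, for a live arc, would produce a clash with that site. This depends only on the owner and the profile being checked. An arc disclosed by a follow-up is dead or has an erased wire, so it needs no follow-up of its own. Clashes among disclosed wires are computed directly. The simulator thus knows which disclosed wires are erased, and can answer the query. If direct checks have disclosed $J$ arcs so far, the total weight of all checks is at most
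\begin{equation}\label{weight}
\gamma Q/k+2n^2\gamma J .
\end{equation}

It remains to answer the checks with few lookups. Given the past, the undisclosed seeds are independent. Each is uniform outside the sets already checked at the two ports of its arc. Let $u$ denote the probability of this remaining set. Once an arc has been looked up, both its ports are known, and its checks can be answered with the correct conditional probabilities.

Call an arc \emph{heavy} once the checks at one of its ports, including the present check, have total weight above $1/4$. Look up each arc when it becomes heavy. An arc that is not heavy has $u\ge1/2$, so a check of weight $\vartheta$ is positive with some probability $\vartheta'\le2\vartheta\le1/2$. If such an arc has not been looked up, toss a coin with success probability $2\vartheta$. On failure, answer negatively. On success, look up the arc and answer positively with probability $\vartheta'/(2\vartheta)$. After any positive answer, draw the seed uniformly from the remaining part of $A$. All answers have exactly the right distribution.

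Put $\Lambda=K^r/10$ and $R=100n^2\gamma$. By \eqref{budget}, we have $\gamma Q/k\le\Lambda/R^2$. Stop the simulation if the total weight is about to exceed $\Lambda$. Until then, at most $4\Lambda$ arcs become heavy. By Lemma \ref{chernoff}, each of the following bounds fails with negligible probability.
\begin{itemize}
\item At most $6\Lambda$ coins succeed. Hence there are at most $K^r$ lookups.
\item At most $3\Lambda/R$ direct checks are positive at arcs with $u\ge1/R$. Indeed, their conditional probabilities sum to at most $R\gamma Q/k\le\Lambda/R$.
\item At most $24\Lambda/R$ arcs remain undisclosed until $u<1/R$. To see this, note that an arc has $u=u_0\ge1/2$ just before the check that makes it heavy. Draw a fresh uniform $\xi\in[0,1]$ at that moment. Its checks can be answered correctly by giving the first positive answer when a negative one would leave $u\le\xi u_0$. The arc then stays undisclosed with $u<1/R$ only if $\xi<2/R$. There are at most $4\Lambda$ such trials.
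\end{itemize}
Thus $J\le27\Lambda/R$, and \eqref{weight} is at most $\Lambda/R^2+0.54\Lambda<\Lambda$. So, except with negligible probability, the simulation is never stopped.
\end{proof}

To destroy disjoint improvement cycles, one must change at least one payoff on each. This gives the following consequence.

\begin{cor}\label{far}
Let $\delta$, $N$ and $\eta$ be as in Theorem \ref{main}. More than $N^{1-\delta}$ queries are needed to separate ordinal potential games from games that are $\eta$-far from all games without improvement cycles. In particular, no test for ordinal potential games uses only $N^{1-\delta}(n/\eps)^{O(1)}$ queries for all $n$, $k$ and distances $\eps$.
\end{cor}

For the last assertion, apply the first with $\delta/2$. By contrast, at $\eps=\eta$ the test of Proposition \ref{weighted} uses $(\log N)^{O(1/\delta)}$ queries.

\begin{rem}
For $k=2$, replace $c_i(x)$ by $1$ if player $i$ has no improvement step from $x$, and by $0$ otherwise. The games \eqref{pay} have no ties, so their improvement steps are unchanged. A query to the new game costs $n+1$ queries to the old one. The lower bound $2^{(1-\delta)n}/(n+1)$ therefore holds for games with payoffs in $\{0,1\}$, at distance $n^{-30/\delta}$.
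\end{rem}

We can now show that the sub-game test of Theorem \ref{sample} has the optimal exponent.

\begin{thm}\label{sharp}
Fix $n\ge2$. As $\eps\to0$, uniformly over $k\ge1/\eps$, the least number of queries needed to separate ordinal potential games from games with defect greater than $\eps$ is $\eps^{-n+o(1)}$.
\end{thm}
\begin{proof}
For the upper bound, read the $s^n$ profiles of the sub-game in Theorem \ref{sample}, and reject if they contain an improvement cycle.

For the lower bound, fix $0<\delta<1$. Apply Theorem \ref{main} with $k_0=\lfloor\eps^{-(1-\delta)}\rfloor$ strategies and with the corresponding $\eta$. Split $k$ strategies into $k_0$ classes of size at least $k/(2k_0)$, and let payoffs depend only on the classes. Ordinal potential games remain so, and a query to the large game is one query to the small game.

Suppose that the small game has at least $\eta nk_0^n$ disjoint improvement cycles, and let $p$ be any function on the large game. Choose a uniform representative of each class for each player. This gives a copy of the small game, in which $p$ violates at least $\eta nk_0^n$ steps. A given step lies in the copy with probability at most $(2k_0/k)^{n+1}$. So $p$ violates at least $\eta nk_0^n(k/2k_0)^{n+1}$ steps of the large game, and the defect is at least $\eta/(2^nk_0)$. This exceeds $\eps$ when $\eps$ is small. Hence $k_0^{n(1-\delta)}=\eps^{-n(1-\delta)^2+o(1)}$ queries are necessary. Since $\delta$ is arbitrary, the theorem follows.
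\end{proof}

\section{An example}
\begin{exmp}
Take $n=3$ and $k=2$, with a form of the matching game of Jordan (1993). Player $1$ receives $1$ if $x_1\ne x_3$, player $2$ receives $1$ if $x_2=x_1$, and player $3$ receives $1$ if $x_3=x_2$. All other payoffs are $0$. In every bi-matrix sub-game one player has a strictly dominant strategy and there are no ties, so each is an ordinal potential game. Nevertheless
\[
000\to100\to110\to111\to011\to001\to000
\]
is an improvement cycle. The bi-matrix criterion of Liu and Zhu (2015) thus has no literal ordinal analogue.

The example leaves open that some better choice of a few payoffs might work. The results above exclude this. For three players and large $k$, Corollary \ref{far} requires $k^{3-3\delta}$ of the $k^3$ profiles at distance $(3\log k)^{-30/\delta}$. By Theorem \ref{sharp}, detecting a small defect $\eps\ge1/k$ costs $\eps^{-3+o(1)}$ queries. A game with defect greater than $\eps$ is $\eps/2$-far from the weighted potential games, because one payoff enters only $k-1$ comparisons. So $O(1/\eps)$ queries separate it from those games.
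\end{exmp}

\section{Conclusions}
The economy of the bi-matrix equations does not extend to ordinal potential games. At inverse polylogarithmic distance, every test must read $N^{1-\delta}$ of the $N$ profiles. For a fixed number of players and $k\ge1/\eps$, detecting defect $\eps$ takes $\eps^{-n+o(1)}$ queries, and a random sub-game is optimal up to the $o(1)$ in the exponent. Our lower bounds need the distance to tend to zero. It remains open how many queries are needed when the defect is a fixed constant and the number of players grows.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Behnezhad, S., Roghani, M., \& Rubinstein, A. (2024). Approximating maximum matching requires almost quadratic time. \emph{Proceedings of STOC 2024}.
\item Bender, M. A., \& Ron, D. (2002). Testing properties of directed graphs: acyclicity and connectivity. \emph{Random Structures \& Algorithms}, 20(2), 184--205.
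\item Chen, X., Randolph, T., Servedio, R. A., \& Sun, T. (2020). A lower bound on cycle-finding in sparse digraphs. \emph{Proceedings of SODA 2020}.
\item Cheng, D. (2014). On finite potential games. \emph{Automatica}, 50(7), 1793--1801.
\item Fichtenberger, H., \& Rey, A. (2018). Testing stability properties in graphical hedonic games. arXiv:1812.09249.
\item Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. \emph{Geometric and Functional Analysis}, 20, 416--526.
\item Hino, Y. (2011). An improved algorithm for detecting potential games. \emph{International Journal of Game Theory}, 40(1), 199--205.
\item Hwang, S.-H., \& Rey-Bellet, L. (2016). Simple characterizations of potential games and zero-sum games. arXiv:1602.04410.
\item Jordan, J. S. (1993). Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior}, 5, 368--386.
\item Kozlov, D. N., \& Meshulam, R. (2018). Quantitative aspects of acyclicity. arXiv:1802.03210.
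\item Lakheshar, P., \& Rezagholi, S. (2026). A potentialization algorithm for games with applications to multi-agent learning in repeated games. arXiv:2602.18925.
\item Liu, X., \& Zhu, J. (2015). On potential equations of finite games. arXiv:1504.07342.
\item Milionis, J., \& Pires, W. (2026). On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406.
\item Monderer, D., \& Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior}, 14, 124--143.
\item Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory}, 2, 65--67.
\item Sandholm, W. H. (2010). Decompositions and potentials for normal form games. \emph{Games and Economic Behavior}, 70, 446--456.
\item Valiant, L. G., \& Brebner, G. J. (1981). Universal schemes for parallel communication. \emph{Proceedings of STOC 1981}.
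\item Voorneveld, M., \& Norde, H. (1997). A characterization of ordinal potential games. \emph{Games and Economic Behavior}, 19, 235--242.
\end{list}

\section*{Appendix: Proof of Lemma \ref{stack}}
Put $q=K^r$, and fix the explorer's own random choices. Call the arcs of $H_1,\dots,H_K$ \emph{inner arcs}. A \emph{node} is a junction, or a single vertex of the stack outside the junctions.

We maintain an \emph{exposed} part of the stack, which contains everything the explorer has seen, and a set of \emph{known} inner arcs. Nodes are always exposed whole, with their internal arcs and port numbers.
\begin{itemize}
\item Initially, expose each sample. The inner arc whose chain contains its tail becomes known. If the sample is a decoy, so does the inner arc whose chain contains its head. Expose all rails of these chains and all nodes that meet them.
\item A probe of an unexposed arc exposes it and the node at its other end. Other probes change nothing, and we ignore them.
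\item A probed decoy \emph{lands} on the inner arc whose chain contains its other end. That inner arc becomes known.
\item If a probed rail exposes position $h$ or $h+1$ on the chain of an unknown inner arc, then that arc is \emph{opened} and becomes known.
\end{itemize}
These rules preserve the following property.
\begin{itemize}
\item[$(*)$] The exposed part of the chain of an unknown inner arc consists of at most two rail paths, each of length less than $h$ and starting at an exposed junction. Every exposed junction comes from an endpoint of a known inner arc.
\end{itemize}
A sample meets a given layer with probability at most $2/K$. By Lemma \ref{chernoff}, we may assume that each layer is met by $O(q)$ samples. Each layer then always has $O(q)$ known inner arcs and meets $O(q)$ exposed decoys.

\medskip\noindent\emph{Part 1: few landings are bad.}
A landing on $e$ is \emph{bad} if $e$ is dead, is already known, or shares an endpoint with a known inner arc. Given the past, a landing is uniform among the $m-O(q)$ inner arcs whose relevant decoy is unexposed. Since $m\ge Kq$, it is bad with probability $O(1/K)$. Let $b$ be the number of bad landings. By Lemma \ref{chernoff}, except with negligible probability,
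\begin{equation}\label{bad}
b\le(q/K)\log K .
\end{equation}

\medskip\noindent\emph{Part 2: few probes are surprising.}
A probe is \emph{surprising} if it exposes a dead rail or reaches a node that is already exposed. Consider any set of layers in which $X$ inner arcs are opened. We claim that at most $17(b+X)$ surprising probes have both ends in these layers.

By $(*)$, a surprising decoy makes a bad landing. A newly exposed dead rail lies on the chain of an inner arc that was opened or received a bad landing. These two cases account for at most $2b+X$ probes.

Now suppose that a rail on the chain of $e$ reaches an exposed node. By $(*)$, the arc $e$ is known, and it was not known initially. Suppose that it was not opened and received no bad landing. Then it received exactly one landing, at a time when neither of its junctions was exposed. The exposed piece of its chain can reach an exposed node only if one of these junctions is exposed through another chain. That chain belongs to an inner arc that shares an endpoint with $e$ and became known later. Such an arc was opened or received a bad landing.

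An inner arc shares an endpoint with at most six others. So these collisions occur on at most $7(b+X)$ chains. Each collision merges two exposed pieces of its chain, and pieces originate only at the two ends and at landings. A chain therefore has at most two more collisions than bad landings. This accounts for at most $14(b+X)+b$ probes, and the claim follows.

\medskip\noindent\emph{Part 3: few inner arcs are opened in the middle layers.}
We show that, except with negligible probability, at most $q/K$ inner arcs are opened in the layers $K/4<a\le3K/4$.

Fix the bijections $\varphi_{a,t}$, the samples, and the port numbers of the initially exposed nodes. Each vertex has an in-side and an out-side. A side either lies within a junction, or carries one rail and one decoy. When a new node is exposed, its port numbering is described by fresh fair bits of two kinds. The \emph{visible} bits give the port number of the arriving arc and the numbering within a junction, whose vertices are listed by a fixed rule starting from the entry vertex. For every other side there is a \emph{coin}, which says which port carries the rail. The bit strings of the first, second, \dots\ new node are independent and uniform. Fix the visible bits too, so that only the coins remain random.

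For $1\le\theta\le K/4$, call the layers $\theta<a\le K-\theta$ \emph{central} and the others \emph{outer}. A probe \emph{crosses} if it joins a central and an outer layer. Each probe crosses for at most one $\theta$. So in every run there is a $\theta$ with at most $4q/K$ crossing probes.

The \emph{record} of a run is the exposed graph with its port numbers, positions and marks, the vertices being identified only by order of exposure. It determines the explorer's next probe. The \emph{advice} for a run and a value $\theta$ lists all crossing probes and all surprising probes within the central layers. For each, it gives the time, the effect on the record, and the true entry vertex if a new outer node is exposed. An entry of the advice has $K^{O(1)}$ possible values.

From $\theta$ and the advice we can replay the run, reading only the coins of outer nodes. The replay keeps the record, the status (central or outer) of every node, and the true identity and port numbering of every outer node. A listed probe is taken from the advice. An unlisted probe from an outer node stays in the outer layers, and is computed from the fixed data. An unlisted probe from a central node exposes a live arc to a new central node, because dead decoys join outer layers. The coins of a new node are read exactly when it is outer.

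Now fix $\theta$ and an arbitrary advice, and run this procedure, halting if it meets an inconsistency. Whether a node's coins are read is decided before they are looked at. Conditioned on the whole replay, the coins of the new central nodes are therefore still independent and fair.

An inner arc opened in a central layer gives a path of new central nodes $x_1,\dots,x_h$, each exposed by a rail from the preceding one. For $j<h$, the node $x_j$ is a single vertex, and its coin must point to the port from which $x_{j+1}$ was exposed. The path is determined by $x_h$ and the record. Different opened arcs give disjoint paths. So, for fixed $\theta$ and advice, the replay contains $X$ such paths with probability at most $q^X2^{-(h-1)X}$.

Suppose that \eqref{bad} holds and that more than $q/K$ inner arcs are opened in the middle layers. Choose $\theta$ as above, and let $X>q/K$ be the number opened in the central layers. By Part 2, the advice has at most $4q/K+17(b+X)=O(X\log K)$ entries. Summing over $\theta$, $X$ and the advice bounds the probability of this event by
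\[
K\sum_{X\ge1}2^{O(X\log^2K)}\,q^X\,2^{-(h-1)X}.
\]
This is negligible, because $h\ge\log^3K$.

\medskip\noindent\emph{Part 4: the simulation.}
The explorer of $H_a$ generates the exposed part of the stack as it is needed. It draws the port numbers itself and knows the other layers. In layer $a$, it labels a chain by its inner arc if that arc is known. Otherwise it labels each exposed piece by the port of $H_a$ at which the piece starts. By $(*)$, two pieces of the same unknown chain never meet, and its middle rail is unexposed. So these labels suffice to answer all probes until the arc becomes known. At that point both its ports are available, and the labels are merged.

An inner arc of $H_a$ becomes known in one of three ways.
\begin{itemize}
\item It carries the tail of a sample of the stack. Such a sample is generated by choosing the layer, the position, the inner arc and the out-port uniformly. In layer $a$, the inner arc is the next unused sample of $H_a$.
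\item It carries the far end of a newly exposed decoy. We read unused samples of $H_a$ until we find one whose relevant decoy is unexposed. This gives the correct conditional distribution, and each attempt succeeds with probability at least $1/2$.
\item It is opened. We then make one probe in $H_a$, at the port where the piece starts.
\end{itemize}
The first two ways occur $O(q)$ times. By Lemma \ref{chernoff}, they use at most $C'q$ samples, except with negligible probability. By Part 3, the third occurs at most $q/K$ times, except with negligible probability. The simulation aborts if either limit is exceeded, and is otherwise exact. \hfill$\Box$

\end{document}
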